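# The limit of the self-adaptive Popov subgradient extragradient scheme can be nowhere continuous in the initial step size

Claude

*Autonomous unpublished manuscript*

**Abstract:** The non-monotonic step size rule of Rehman, Kumam, Kumam and Shutaywi was motivated by the dependence of earlier methods on the initial step size. We study how the solution selected by their scheme depends on this number, for Lipschitz pseudo-monotone variational inequalities satisfying their hypotheses. The other parameters are fixed, and the initial step size ranges over a compact interval. We construct an infinite-dimensional problem, with a starting point within distance 2 of a solution, on which the weak limits obtained from rational and from irrational initial step sizes are at least 1/20 apart. More generally, a set of initial step sizes can be separated from its complement by a positive gap between the limits, on some problem, if and only if it is a finite Boolean combination of $F_\sigma$ sets. For monotone problems and for finite-dimensional problems, the limit is continuous outside a meagre set. The discontinuity sets of monotone problems in Hilbert spaces are exactly the meagre $F_\sigma$ sets.

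**Keywords:** variational inequality; equilibrium problem; subgradient extragradient method; non-monotonic step size rule; weak convergence; Baire category

**Mathematics Subject Classification:** 47J25, 47H05, 65K15, 26A21

## 1. Introduction

Let $C$ be a non-empty closed convex set in a real Hilbert space $\mathcal H$, and let $\mathcal F:C\to\mathcal H$. We consider the variational inequality

$$\text{find }\wp^*\in C\text{ with }\langle\mathcal F(\wp^*),v-\wp^*\rangle\ge0\quad\text{for all }v\in C.\tag{VIP}$$

It is the equilibrium problem for the bi-function $f(u,v)=\langle\mathcal F(u),v-u\rangle$. We call the problem *admissible* if its solution set $S$ is non-empty and the following conditions from [14] hold:

(F1) $\mathcal F$ is *pseudo-monotone*: for $u,v\in C$, $\langle\mathcal F(u),v-u\rangle\ge0$ implies $\langle\mathcal F(v),v-u\rangle\ge0$;

(F2) $\mathcal F$ is $L$-Lipschitz for some $L>0$;

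(F3) $\limsup_n\langle\mathcal F(p_n),v-p_n\rangle\le\langle\mathcal F(p),v-p\rangle$ whenever $v\in C$ and $p_n\rightharpoonup p$ in $C$.

Popov's method [13] uses one value of $\mathcal F$ and two projections per iteration. Following Censor, Gibali and Reich [5], Malitsky and Semenov [10] replaced one of these by a projection onto a half-space. Hieu, Quy and Vy [8] used non-increasing self-adaptive step sizes for equilibrium problems. Rehman et al. [14] noted that such methods may depend on the initial step size $\chi_0$, and allowed the steps to grow by summable increments. They proved that, for every $\chi_0$, the iterates converge weakly to a solution $\wp^*(\chi_0)$ and their projections onto $S$ converge to it in norm.

Later work on related methods gives last-iterate rates [4] and sharp step size bounds [15]. Closest to our subject are two studies of sensitivity. Attia and Koren [1] showed that accelerated gradient descent can amplify a change of the starting point exponentially. Zhang et al. [17] bounded the effect of inexact starting points and gradients on the extragradient method. Both concern methods whose iterates are continuous functions of the data. Examples of weak convergence without norm convergence go back to [2, 6, 7]. We know of no earlier description of the map $\chi_0\mapsto\wp^*(\chi_0)$.

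This suggests the following question: *can the convergence theorem of [14] be supplemented by any continuity of the limit in the initial step size?*

The answer is negative, and the failure can be described exactly. For every choice of the other parameters and every compact interval of initial step sizes, we prove the following.

- On one admissible infinite-dimensional problem, the limit distinguishes rational from irrational $\chi_0$ by a fixed gap. It is therefore continuous at no point of the interval (Corollary 4.1).
- The sets that some admissible problem distinguishes from their complements by a positive gap are exactly the finite Boolean combinations of $F_\sigma$ sets (Theorem 3.5).
- If the problem is monotone or finite-dimensional, the discontinuities form a meagre $F_\sigma$ set. Every such set occurs for a monotone problem in a Hilbert space (Theorem 4.2 and Corollary 4.3).

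The behaviour in Corollary 4.1 is impossible for any method whose iterates are continuous in $\chi_0$ (Remark 4.1). In our examples it is caused by the half-space step. The step size rule never reduces the step in them, so they also cover constant step sizes.

Several tools come from earlier work. We use Nesterov's chain, in which each iteration reaches one new coordinate [11], and we place local perturbations along trajectories as in [1]. Moving a vector through successive planes, on separated time scales and with little loss of norm, is the idea of [2, 6, 7]. We view extragradient steps as inexact proximal steps, following [16], and compare interpolated trajectories as in [12]. The counting of alternations in Theorem 3.5 is the classical argument behind the difference hierarchy [9].

Section 2 contains two elementary lemmas. Section 3 gives the construction and the characterization. Section 4 applies them to particular sets and classes of problems.

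## 2. Preliminaries

We write $P_C$ for the metric projection and $N_C$ for the normal cone. Projections are firmly nonexpansive, and $\|p-P_Cu\|^2\le\|p-u\|^2-\|u-P_Cu\|^2$ for $p\in C$. If $B$ is monotone and continuous on the whole space and $h>0$, then $(\mathrm{Id}+hB)^{-1}$ is everywhere defined and nonexpansive. These facts are in [3]. Under (F1) and (F2), $S$ is closed and convex. Complex spaces are regarded as real Hilbert spaces.

An $F_\sigma$ set is a countable union of closed sets. A *meagre* set is a countable union of nowhere dense sets. A *locally closed* set is the intersection of an open set and a closed set. A locally closed subset of an interval is $F_\sigma$ and has nowhere dense boundary.

**Lemma 2.1.** *Let $\kappa_n,\kappa_n'\in[0,\frac14]$, $U_0=V_0=1$, and*

$$U_{n+1}=U_n-\kappa_nV_n,\qquad V_{n+1}=U_{n+1}-\kappa_n'V_n.$$

*Then $\{U_n\}$ is non-increasing, $0<U_n/2\le V_n\le U_n$, $\sum_n\kappa_nV_n\le1$, and $U_n\ge\prod_{i<n}(1-\kappa_i)\ge1-\sum_{i<n}\kappa_i$.*

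*Proof.* If $0<V_n\le U_n$, then $U_n/2\le V_{n+1}\le U_{n+1}\le U_n$ and $U_{n+1}\ge(1-\kappa_n)U_n$. The sum telescopes. □

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $0<\alpha\le1$. Write a point $(z,a)\in\mathbb K\times[0,\infty)$ as $r(\sigma\sin\vartheta,\cos\vartheta)$, with $r\ge0$, $|\sigma|=1$ and $0\le\vartheta\le\pi/2$. Let $Q_\alpha$ be the map that replaces $\vartheta$ by $(\vartheta-\alpha)_+$. For $a<0$, put $Q_\alpha(z,a)=Q_\alpha(z,0)$.

**Lemma 2.2.** *The map $Q_\alpha$ is nonexpansive, and its fixed point set is $\{0\}\times[0,\infty)$. Along a solution $p=(z,a)$ of $\dot p=Q_\alpha p-p$ with $a(0)\ge0$, the modulus $|z|$ is non-increasing and $a$ is non-decreasing. The solution converges to $(0,a_\infty)$ with $a_\infty\ge e^{-\alpha}\|p(0)\|$, uniformly for $\|p(0)\|\le1$. If $\mathbb K=\mathbb C$, adding a real multiple of $iz$ to $\dot z$ changes only the argument of $z$.*

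*Proof.* For two points with $a\ge0$, put $\kappa=\langle\sigma,\sigma'\rangle$. Then

$$\langle p,p'\rangle=rr'\Big[\tfrac{1+\kappa}2\cos(\vartheta-\vartheta')+\tfrac{1-\kappa}2\cos(\vartheta+\vartheta')\Big].$$

On this half-space, $Q_\alpha$ preserves norms and increases neither $|\vartheta-\vartheta'|$ nor $\vartheta+\vartheta'$. So it is nonexpansive there, and its extension is its composition with a projection. The fixed points are evident.

With $\beta=\min\{\alpha,\vartheta\}$, the equation reads $\dot r=-r(1-\cos\beta)$, $\dot\vartheta=-\sin\beta$. Hence $\vartheta\to0$ uniformly, and $0\le d\log r/d\vartheta\le\tan(\alpha/2)\le2\alpha/\pi$. This gives the convergence and the bound on $a_\infty$. The other assertions hold because $Q_\alpha$ does not increase $|z|$, does not decrease $a$, and commutes with rotations of $z$. □

## 3. Main results

Fix $\mu\in(0,\frac13)$, numbers $\varphi_n\ge0$ with $\Phi=\sum_{n\ge1}\varphi_n<\infty$, and an interval $I=[t_-,t_+]$ with $0<t_-<t_+$. Put $\bar\chi=t_++\Phi$. For (VIP), the scheme of [14] takes the following form.

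**Algorithm 1.**

**Step 0:** Given $u_0,v_0\in C$ and $t\in I$, put $\chi_0=\chi_1=t$ and

$$u_1=P_C(u_0-t\mathcal F(v_0)),\qquad v_1=P_C(u_1-t\mathcal F(v_0)).$$

Then perform Steps 1–3 for $n=1,2,\dots$.

**Step 1:** Put $\nu_n=u_n-\chi_n\mathcal F(v_{n-1})-v_n$ and $\mathcal H_n=\{p:\langle\nu_n,p-v_n\rangle\le0\}$. Compute

$$u_{n+1}=P_{\mathcal H_n}(u_n-\chi_n\mathcal F(v_n)).$$

**Step 2:** Put

$$\chi_{n+1}=\min\Big\{\chi_n+\varphi_n,\ \frac{\mu\|v_n-v_{n-1}\|^2+\mu\|u_{n+1}-v_n\|^2}{2\langle\mathcal F(v_{n-1})-\mathcal F(v_n),u_{n+1}-v_n\rangle}\Big\},\tag{3.1}$$

omitting the quotient unless its denominator is positive.

**Step 3:** Compute $v_{n+1}=P_C(u_{n+1}-\chi_{n+1}\mathcal F(v_n))$.

We omit the stopping test $u_{n+1}=u_n=v_n$, since the iterates are constant once it is met. We use the following result.

**Convergence theorem** ([14, Theorem 3.3 and Corollary 4.1]). *For an admissible problem, $u_n$ converges weakly to a point $\wp^*\in S$, and $P_S(u_n)\to\wp^*$ in norm.*

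From now on the starting points are part of the problem, and we write $\wp^*(t)$ for the limit. Put

$$r_n=\|u_n-v_n\|,\qquad e_n=\|u_{n+1}-v_n\|.$$

The quotient in (3.1) is at least $\mu/L$. Hence $\underline\chi:=\min\{t_-,\mu/L\}\le\chi_n\le\bar\chi$. If $\bar\chi L\le\mu$, then $\chi_{n+1}=\chi_n+\varphi_n$ for all $n\ge1$.

For $n\ge1$ we have $\nu_n\in N_C(v_n)$ and $v_n=P_{\mathcal H_n}(u_n-\chi_n\mathcal F(v_{n-1}))$. Therefore

$$g_n:=(u_n-u_{n+1})/\chi_n\in\mathcal F(v_n)+N_C(v_n),\tag{3.2}$$

$$e_n\le\bar\chi L\|v_n-v_{n-1}\|\le\bar\chi L(r_n+e_{n-1}).\tag{3.3}$$

Expanding squares about $v_n$ and using (3.2), we obtain for $p\in S$

$$\|u_{n+1}-p\|^2+r_n^2-e_n^2+2\chi_n\langle\mathcal F(v_n),v_n-p\rangle\le\|u_n-p\|^2.\tag{3.4}$$

The inner product here is non-negative by (F1).

**Lemma 3.1.** *For each admissible problem there is a constant $K$, independent of $t\in I$, with the following property. If $N\ge2$, $\kappa\ge0$ and $\sum_{i=N}^{n}(r_i^2-e_i^2)\le\kappa$ for all $n\ge N$, then*

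$$\sum_{i\ge N}(r_i^2+e_i^2)\le K(\kappa+r_{N-1}^2+e_{N-1}^2).$$

*In particular, $\sum_{i\ge1}(r_i^2+e_i^2)$ is bounded uniformly in $t\in I$.*

*Proof.* All constants below are independent of $t$, $N$ and $\kappa$. Put $\Sigma_n=\sum_{i=N-1}^{n-1}(r_i^2+e_i^2)$ for $n\ge N$. By (3.2),

$$v_{n-1}=P_C\big(v_{n-1}+\chi_ng_{n-1}-\chi_n\mathcal F(v_{n-1})\big),$$

so $\|v_n-v_{n-1}\|\le e_{n-1}+(\bar\chi/\underline\chi)(r_{n-1}+e_{n-1})$. Together with (3.3) and $r_n\le e_{n-1}+\|v_n-v_{n-1}\|$, this gives

$$\Sigma_{n+1}\le K_1\Sigma_n.\tag{3.5}$$

Call $i$ *good* if $\chi_{i+1}\ge\frac{10}{11}\chi_i$. Every other index lowers the step by at least $\underline\chi/11$, so there are at most $11\bar\chi/\underline\chi$ other indices. For good $i$, firm nonexpansiveness and (3.1) give

$$e_i^2\le\chi_i\langle\mathcal F(v_{i-1})-\mathcal F(v_i),u_{i+1}-v_i\rangle\le\tfrac{11}{60}\big(\|v_i-v_{i-1}\|^2+e_i^2\big).$$

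Hence $e_i^2\le\frac{22}{49}(r_i^2+e_{i-1}^2)$.

Suppose that $l,\dots,n-1$ are good, with $l\ge N$. Let $R$ and $E$ be the sums of $r_i^2$ and $e_i^2$ over these indices. Then $E\le\frac{22}{27}(R+\Sigma_l)$, while the hypothesis gives $R-E\le\kappa+\Sigma_l$. Thus $\Sigma_n\le K_2(\kappa+\Sigma_l)$. Applying this on each block of good indices, and (3.5) at the remaining indices, proves the first assertion.

For the second, use (3.4) with $N=2$ and $\kappa=\|u_2-p\|^2$. The points $u_1,v_1,u_2$ are bounded uniformly in $t$. □

**Lemma 3.2.** *For an admissible problem and each $n$, the preimage of every open set under $t\mapsto u_n(t)$ is $F_\sigma$. There is a meagre set outside which all the maps $u_n,v_n:I\to\mathcal H$ are continuous.*

*Proof.* We show that $I$ has a finite partition into locally closed sets on each of which $(u_n,v_{n-1},v_n,\chi_n)$ is continuous. For $n=1$ one piece suffices.

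Given the partition for $n$, split each piece according to whether $\nu_n=0$. Then $u_{n+1}$ is continuous on each new piece. Split again according to whether the denominator in (3.1) is positive. Then $\chi_{n+1}$ and $v_{n+1}$ are continuous on each piece. Every split is into a relatively open and a relatively closed set, so the pieces remain locally closed.

The first assertion follows. For the second, remove the boundaries of all pieces of all these partitions. □

The half-space $\mathcal H_n$ jumps to the whole space when $\nu_n=0$. The next lemma uses this jump to test whether $t$ belongs to each of countably many closed sets. The tests remain correct when the operator is multiplied by a variable scalar factor.

Let $\mathcal X_1=\mathbb R^2\times\ell^2(\mathbb C)$, with points $c=(c_0,c_1,c_2,\dots)$, where $c_0$ and $c_1$ are real. Put $c^0=(1,0,0,\dots)$ and $Y=\{y\in\ell^2:0\le y_k\le1\text{ for all }k\ge1\}$. A coordinate of a point $p$ is written $c_0(p)$, $y_k(p)$, and so on.

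**Lemma 3.3.** *Let $Z_1,Z_2,\dots$ be closed subsets of $I$. Let $\varepsilon>0$ satisfy $\lambda:=103\varepsilon\bar\chi\le\min\{\mu,\frac1{10}\}$. There are numbers $\beta_k\in(0,2^{-k}]$ and $\underline h_n>0$, and a monotone map $G_1:\mathcal X_1\times Y\to\mathcal X_1\times\ell^2$ with*

$$G_1(0,y)=0,\qquad\langle G_1(c,y),(c,y)\rangle\ge\tfrac14\|c\|^2,\tag{3.6}$$

*such that the following holds.*

*Let $G_2$ be a monotone, 1-Lipschitz, sequentially weakly continuous map on a Hilbert space $\mathcal X_2$, with $G_2(0)=0$. Put*

$$C=\{(c,y,x):\|c\|\le3,\ y\in Y,\ \|x\|\le3\},\qquad G(c,y,x)=(G_1(c,y),G_2(x)).$$

*Let $m:C\to\mathbb R$ be $10\varepsilon$-Lipschitz and sequentially weakly continuous. Suppose that $\varepsilon\min\{1,|c_0|\}\le m\le\varepsilon$ and that $m$ vanishes only at zeros of $G$.*

*Then $\mathcal F=mG$ is sequentially weakly continuous and admissible, with $L=103\varepsilon$ and $0\in S$. Start from $u_0=v_0=(c^0,0,x^0)$, where $\|u_0\|\le2$, and put $h_n=\chi_nm(v_n)$ and $h_n'=\chi_{n+1}m(v_n)$. For every $t\in I$:*

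(i) *$\chi_{n+1}=\chi_n+\varphi_n$ for $n\ge1$, and for $n\ge0$ the $c$- and $x$-components obey*

$$u_{n+1}=u_n-h_nG(v_n),\qquad v_{n+1}=u_{n+1}-h_n'G(v_n);$$

(ii) *$\underline h_n\le h_n\le h_n'\le\frac14$, and, with sums over $n\ge0$,*

$$\sum h_n=\infty,\quad\sum h_n|c_0(v_n)|\le1,\quad\sum h_n\langle G(v_n),v_n\rangle\le3,\quad\sum e_n^2\le25\lambda^2;$$

(iii) *for $n\ge3k+3$, we have $y_k(v_n)=0$ if $t\in Z_k$, and $y_k(v_n)=\beta_kh_{3k+1}$ if $t\notin Z_k$.*

*Proof.* **Step 1: a chain that records $n$ and $t$.** Define

$$\Gamma(c)=c-\tfrac12\big(0,\ c_0,\ e^{ic_1}-1,\ c_2,\ c_3,\dots\big).$$

The map in parentheses is nonexpansive. So $\Gamma$ is $\frac12$-strongly monotone and $\frac32$-Lipschitz.

For $t\in I$ and $m_n\in[0,\varepsilon]$, put $\chi_n=t+\sum_{1\le i<n}\varphi_i$ and consider

$$U_0=V_0=c^0,\qquad U_{n+1}=U_n-\chi_nm_n\Gamma(V_n),\qquad V_{n+1}=U_{n+1}-\chi_{n+1}m_n\Gamma(V_n).\tag{3.7}$$

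Lemma 2.1 applies to the coordinate $c_0$, so $s_n:=c_0(V_n)\in(0,1]$. We allow only those data $(t,m_0,m_1,\dots)$ for which $m_n\ge\varepsilon s_n$ for all $n$. They form a compact set in the product topology. Hence the set $K_n$ of possible values of $V_n$ is compact. Any finite sequence satisfying the constraints can be continued by taking $m_n=\varepsilon$. Put $\underline h_n=\varepsilon t_-\min_{K_n}c_0>0$.

Lemma 2.1 gives $\varepsilon t_-\sum_is_i^2\le1$, and $s_i\ge s_n/2$ for $i\le n$. Therefore

$$\max_{K_n}c_0\to0.\tag{3.8}$$

By induction, $U_n$ and $V_n$ vanish beyond coordinate $n$. Since $m_0=\varepsilon$, we have $c_1(V_1)=\varepsilon t\in(0,1)$. For $n\ge2$, the coordinate $c_n(V_n)$ is a positive multiple of $e^{i\varepsilon t}-1$, whose argument is $(\pi+\varepsilon t)/2$. Thus the sets $K_n$ are pairwise disjoint, and for $n\ge2$ a point of $K_n$ determines $t$.

**Step 2: the operator.** Fix $k$ and put $N=3k$. Let $\sigma>0$ be the minimum of $c_0$ on $K_{N-1}\cup K_N\cup K_{N+1}$. By (3.8), only finitely many $K_n$ meet $\{c_0\ge\sigma/2\}$, and they lie in a finite-dimensional coordinate subspace. Every closed subset of that subspace is the zero set of a smooth non-negative function. Using smooth cut-offs, we obtain a smooth function $D_k$ of finitely many coordinates, compactly supported in those coordinates, and a number $\beta_k>0$, such that:

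- on $K_{N-1}$, $D_k\ge0$, with equality exactly at the points that come from $t\in Z_k$;
- $D_k=\beta_k/\underline h_N$ on $K_N$, and $D_k=-\beta_k$ on $K_{N+1}$;
- $D_k$ vanishes near $0$ and near every other $K_n$.

Scale $D_k$ and $\beta_k$ together so that $|D_k|$, $\|\nabla D_k\|$ and $\|\nabla^2D_k\|$ are at most $2^{-k-2}$. Put

$$G_1(c,y)=\Big(\Gamma(c)-\sum_ky_k\nabla D_k(c),\ (D_k(c))_{k\ge1}\Big).$$

This map is 3-Lipschitz and sequentially weakly continuous, and $G_1(0,y)=0$.

Write $R_k(c,c')=D_k(c)-D_k(c')-\langle\nabla D_k(c),c-c'\rangle$, so that $|R_k(c,c')|\le2^{-k-3}\|c-c'\|^2$. Then

$$\begin{aligned}\langle G_1(c,y)-G_1(c',y'),(c-c',y-y')\rangle&=\langle\Gamma(c)-\Gamma(c'),c-c'\rangle+\sum_k\big[y_kR_k(c,c')+y_k'R_k(c',c)\big]\\&\ge\tfrac14\|c-c'\|^2.\end{aligned}$$

This proves monotonicity and (3.6).

On $C$, the map $G$ is 3-Lipschitz and $\|G\|\le10$. So $\mathcal F$ is $103\varepsilon$-Lipschitz. It is sequentially weakly continuous, and $\mathcal F(0)=0$.

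If $\langle\mathcal F(u),v-u\rangle\ge0$, then $\langle G(u),v-u\rangle\ge0$, because $m(u)>0$ or $G(u)=0$. Monotonicity of $G$ now gives (F1). If $p_n\rightharpoonup p$, then

$$\langle G(p_n),v-p_n\rangle\le\langle G(p_n),v-p\rangle-\langle G(p),p_n-p\rangle\to\langle G(p),v-p\rangle.$$

Multiplication by $m(p_n)\to m(p)$ gives (F3).

**Step 3: the norm constraints are never active.** Since $\lambda\le\mu$, the step sizes are as in (i). We have $e_0\le2\lambda$ and $\|u_1\|\le2.2$. By (3.3),

$$\sum_{i=1}^ne_i^2\le3\lambda^2\Big(e_0^2+\sum_{i=1}^nr_i^2\Big).$$

Summing (3.4) with $p=0$ therefore gives

$$\|u_{n+1}\|^2+0.97\sum_{i=1}^nr_i^2+2\sum_{i=1}^nh_i\langle G(v_i),v_i\rangle\le5.$$

Also $h_0\langle G(v_0),v_0\rangle\le4\lambda$. The last two bounds in (ii) follow.

Moreover, $\|u_n\|<3$ and $\|v_n\|\le\|u_{n+1}\|+e_n<3$. So the projections onto $C$ affect only $y$, and $\nu_n$ has only a $y$-component. This proves (i).

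**Step 4: the tests.** Let $N=3k$. Assume inductively that:

- the $c$-components follow (3.7), with $m_n=m(v_n)$, up to index $N-1$;
- $\nu_{N-1}=0$ and $y(u_{N-1})\in Y$;
- $y_j(u_{N-1})=y_j(v_{N-1})=0$ for $j\ge k$.

This holds for $k=1$, since every $D_j$ vanishes near $K_0\cup K_1$.

We follow the steps $n=N-1,N,N+1$ in turn. At each of them we will have $c(v_n)\in K_n$ and $y_k(v_n)=0$. The functions $D_j$ with $j\ne k$ vanish near $K_n$. So the sum in $G_1$ is zero at $v_n$, and (3.7) holds for one more step. Also $y_j(v_{n+1})=y_j(u_{n+1})=y_j(u_n)$ for $j\ne k$.

*At $n=N-1$.* If $t\in Z_k$, the coordinate $y_k$ does not move, $\nu_N=0$ and $\mathcal H_N=\mathcal H$. If $t\notin Z_k$, then $y_k(u_N)<0$ and $\mathcal H_N=\{y_k\ge0\}$. In both cases $y_k(v_N)=0$.

*At $n=N$.* If $t\in Z_k$, then $y_k(u_{N+1})=-h_N\beta_k/\underline h_N\le-\beta_k$. If $t\notin Z_k$, the half-space projection gives $y_k(u_{N+1})=0$. In both cases $y_k(v_{N+1})=0$ and $\mathcal H_{N+1}=\{y_k\ge0\}$.

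*At $n=N+1$.* We get

$$y_k(u_{N+2})=\big(y_k(u_{N+1})+\beta_kh_{N+1}\big)_+=\begin{cases}0,&t\in Z_k,\\ \beta_kh_{N+1},&t\notin Z_k.\end{cases}$$

Since $y_k(u_{N+2})+\beta_kh'_{N+1}\in[0,1]$, we have $\nu_{N+2}=0$. This completes the induction and proves (iii).

The remaining bounds in (ii) follow from Step 1 and Lemma 2.1. In particular, if $\sum h_n$ were finite, then $c_0(v_n)\ge\frac12\prod_i(1-h_i)>0$, contrary to (3.8). □

The $k$-th test leaves only a very small trace. The next theorem turns such traces, however late they occur, into changes of the limit of a fixed size.

The construction passes a vector through infinitely many stages. In each stage, part of it rotates for a long time. Very small steps preserve that part, whereas steps bounded below destroy it. The resulting imbalance is recorded in a coordinate $w_i$.

**Theorem 3.4.** *Let $E_1,\dots,E_M$ be $F_\sigma$ subsets of $I$, let $L>0$, and let $0<\gamma\le3^{-M/2}/250$. There are an admissible problem in a separable Hilbert space and orthonormal vectors $\mathbf w_1,\dots,\mathbf w_M$ such that, for all $t\in I$ and all $i$,*

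$$\langle\wp^*(t),\mathbf w_i\rangle\ge\frac{3^{-M/2}}{11}\quad\text{if }t\in E_i,\qquad|\langle\wp^*(t),\mathbf w_i\rangle|\le\gamma\quad\text{if }t\notin E_i.$$

*The operator is $L$-Lipschitz and sequentially weakly continuous, $0\in S$, $u_0=v_0$ and $\|u_0\|\le2$.*

*Proof.* Choose closed sets $Z_k\subset Z_{k+M}$ with $E_i=\bigcup_{l\ge0}Z_{i+lM}$, and put $Z_k=\emptyset$ for $k\le0$. Let $i(k)\in\{1,\dots,M\}$ be congruent to $k$ modulo $M$. For a given $t$, call $k\ge1$ *active* if $t\in Z_k\setminus Z_{k-M}$, and *idle* otherwise. There is exactly one active $k$ with $i(k)=i$ if $t\in E_i$, and none if $t\notin E_i$.

Choose $\varepsilon$ with $103\varepsilon\le L$ and $\lambda\le\min\{\mu,\gamma/10\}$. Take $G_1$, $\beta_k$ and $\underline h_n$ from Lemma 3.3. Put

$$\delta=\gamma/16,\qquad\delta_j=2^{-j}\delta,\qquad\alpha_k=2^{-k}/100.$$

**Step 1: the operators of the stages.** Let $\mathcal X_0=\mathbb R^M\times\ell^2(\mathbb C)\times\ell^2$, with points $\xi=(w,z,b)$ and coordinate vectors $\mathbf w_i,\mathbf z_k,\mathbf b_k$. Define unit vectors

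$$d_k=\sum_{l\ge k}3^{-(l-k+1)/2}(\mathbf z_l+\mathbf b_l)=\frac{\mathbf z_k+\mathbf b_k+d_{k+1}}{\sqrt3},$$

and put $a_k=\langle\xi,d_k\rangle$. Stage $k$ has four operators. Each acts in the indicated orthonormal coordinates and has zero component in their orthogonal complement:

- $B_{4k-3}$ is the rotation $z_k\mapsto iz_k$;
- $B_{4k-2}=\mathrm{Id}-Q_{\alpha_k}$ in the coordinates $(z_k,a_{k+1})$;
- $B_{4k-1}=\mathrm{Id}-P$ in the coordinates $(b_k,a_{k+1},w_{i(k)})$, where $P$ projects onto $\{b_k\le\frac34a_{k+1}+w_{i(k)}\}$;
- $B_{4k}=\mathrm{Id}-Q_{\alpha_k}$ in the coordinates $(b_k,a_{k+1})$.

They are monotone, 2-Lipschitz and zero at $0$. Apart from the rotations, they satisfy $\langle B_j\xi,\xi\rangle\ge\frac12\|B_j\xi\|^2$.

**Step 2: rates and the scalar factor.** Put $\hat y_k=\min\{1,y_k/(\beta_k\underline h_{3k+1})\}$ for $k\ge1$, and $\hat y_k=1$ for $k\le0$. With an additional variable $\theta\in\ell^2$, define

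$$\psi_k(y,\theta)=\eta_k\,(\hat y_{k-M}-\hat y_k)_+\min\{1,2^k|\theta_k|\}.$$

We choose the constants $\eta_k$, rates $\rho_j$ and times $T_j$ recursively, starting from $\rho_0=1$ and $T_0=6$. Given $\rho_{j-1}$ and $T_{j-1}$, put

$$\rho_j=\frac{\delta_j\rho_{j-1}}{T_{j-1}+1}.\tag{3.9}$$

If $j=4k-3$, also choose $\eta_k\in(0,\rho_j]$ so that $\psi_k$ is $2^{-k}$-Lipschitz. Then put $T_j=T_{j-1}+1+\Delta_j$, where $\Delta_j\ge1$ is so large that:

- (T1) if $j=4k-3$, then $\exp(-\rho_j^2\varepsilon t_-\eta_k\Delta_j/16)\le\delta_j$;
- (T2) if $j=4k-1$, then $\exp(-\rho_j\Delta_j/2)\le\delta_j$;
- (T3) if $j\in\{4k-2,4k\}$, then every solution in Lemma 2.2 with $\alpha=\alpha_k$ and $\|p(0)\|\le1$ is within $\delta_j$ of its limit from time $\rho_j\Delta_j$ on.

None of these choices depends on $t$. On $\mathcal X_2=\mathcal X_0\times\ell^2$, with points $x=(\xi,\theta)$, put

$$B=\sum_{j\ge1}\rho_jB_j,\qquad G_2(x)=\big(B\xi,\ (\rho_{4k-2}\theta_k)_k\big),\qquad x^0=\big(d_1,\ (2^{-k})_k\big).$$

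The map $G_2$ is monotone and 1-Lipschitz. On bounded sets it is a uniform limit of continuous maps of finitely many linear functionals. Hence it sends weakly convergent sequences to norm convergent ones. If $\langle G_2(x),x\rangle=0$, then $\theta=0$ and every $B_j$ other than the rotations vanishes at $\xi$. This forces $z=0$, so $G_2(x)=0$.

Finally, put

$$q=\tfrac14\sum_{j\ge0}2^{-j}|c_j|^2+\langle G_2(x),x\rangle,\qquad m=\varepsilon\min\Big\{1,\ |c_0|+q+\sum_k\psi_k\Big\}.$$

On $C$, the function $q$ is 8-Lipschitz, is sequentially weakly continuous, and vanishes only at zeros of $G$. So $m$ meets the requirements of Lemma 3.3. Also $\|u_0\|^2=7/3$. This defines the problem.

**Step 3: the effective step sizes.** Fix $t$. Put $\tau_n=\sum_{i<n}h_i$ and $n_j=\min\{n:\tau_n\ge T_j\}$, with $n_{-1}=0$. *Phase $j$* consists of the steps $n_{j-1}\le n<n_j$. We have $\tau_{n_j}<T_j+1$, so for $j\ge1$ the $h_n$ in phase $j$ sum to at least $\Delta_j$.

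By (3.6) and Lemma 3.3(ii),

$$h_n\le|c_0(v_n)|+q(v_n)+\sum_k\psi_k(v_n),\qquad\sum_nh_n\big(|c_0(v_n)|+q(v_n)\big)\le4.\tag{3.10}$$

Lemma 2.1 applies to $2^k\theta_k$, with $\kappa_n=\rho_{4k-2}h_n$. It gives

$$\sum_nh_n\psi_k(v_n)\le1/\rho_{4k-2}.\tag{3.11}$$

With (3.9), it also gives $2^k\theta_k(v_n)\ge\frac14$ for $n<n_{4k-3}$.

Since $n_{4k-4}\ge T_{4k-4}\ge3k+3$, Lemma 3.3(iii) applies from the beginning of stage $k$. Thus

$$\begin{aligned}&k\text{ idle:}&&\psi_k(v_n)=0\quad\text{for }n\ge n_{4k-4};\\&k\text{ active:}&&h_n\ge\varepsilon t_-\eta_k/4\quad\text{throughout phase }4k-3.\end{aligned}\tag{3.12}$$

**Step 4: reduction to proximal steps.** Put $\bar\xi_0=d_1$ and $\bar\xi_{n+1}=(\mathrm{Id}+h_nB)^{-1}\bar\xi_n$, using the $h_n$ of the actual run. Let $W_n=\xi(u_n)-\bar\xi_n$ and $g=B\xi(v_n)-B\bar\xi_{n+1}$. Then $W_n=W_{n+1}+h_ng$. By monotonicity,

$$\|W_n\|^2\ge\|W_{n+1}\|^2+2h_n\langle g,\xi(u_{n+1})-\xi(v_n)\rangle+h_n^2\|g\|^2\ge\|W_{n+1}\|^2-e_n^2.$$

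Consequently,

$$\|\xi(u_n)-\bar\xi_n\|\le5\lambda\quad\text{for all }n.\tag{3.13}$$

**Step 5: an explicit comparison path.** We define points $\pi_j$. In each phase $j\ge1$ we also define a sequence $\zeta_n$, $n_{j-1}\le n\le n_j$, that starts at $\pi_{j-1}$ and ends within $\delta_j$ of $\pi_j$. In phase 0, put $\zeta_n=\pi_0=d_1$.

We use two kinds of motion. *Sampling the flow of $B'$* means evaluating the solution of $\dot\zeta=-B'\zeta$, $\zeta(0)=\pi_{j-1}$, at the times $\tau_n-\tau_{n_{j-1}}$. *Proximal steps* means $\zeta_{n+1}=(\mathrm{Id}+h_n\rho_jB_j)^{-1}\zeta_n$. Neither increases the norm, so all these points lie in the unit ball.

Suppose that $\pi_{4k-4}=w+A_kd_k$, with $w\in\mathbb R^M_+$ and $A_k>0$. Put $s=A_k/\sqrt3$. All comparison points of stage $k$ have the form $w+z\mathbf z_k+b\mathbf b_k+ad_{k+1}$. We record $(z,b,a)$, which is initially $(s,s,s)$.

*Phase $j=4k-3$.* If $k$ is idle, sample the flow of $\rho_jB_j$ and let $\pi_j$ be the endpoint. Only the argument of $z$ changes. If $k$ is active, take proximal steps. Each multiplies $|z|$ by $(1+h_n^2\rho_j^2)^{-1/2}\le\exp(-h_n^2\rho_j^2/4)$. By (3.12) and (T1), we may take $\pi_j=(0,s,s)$.

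*Phase $j=4k-2$.* If $k$ is idle, sample the flow of $\rho_{j-1}B_{j-1}+\rho_jB_j$. By Lemma 2.2 and (T3), we may take for $\pi_j$ its limit $(0,s,a)$, where $a\ge\sqrt2e^{-\alpha_k}s>\frac43s$. If $k$ is active, stay at $(0,s,s)$.

*Phase $j=4k-1$.* Take proximal steps. They move along the segment towards $\pi_j=P\pi_{j-1}$, dividing the remaining distance by $1+h_n\rho_j$. So (T2) gives the required accuracy. If $k$ is idle, the point is already in the half-space and does not move. If $k$ is active, then $w_{i(k)}$ is still zero, and the projection sends

$$(b,a,w_{i(k)})=(s,s,0)\quad\text{to}\quad\big(\tfrac{37}{41}s,\ \tfrac{44}{41}s,\ \tfrac4{41}s\big).$$

*Phase $j=4k$.* Sample the flow of $\rho_jB_j$. By (T3), we may take for $\pi_j$ its limit $w+A_{k+1}d_{k+1}$. Lemma 2.2 gives $A_{k+1}\ge e^{-2\alpha_k}A_k$ if $k$ is idle, and $A_{k+1}\ge A_k/\sqrt3$ if $k$ is active.

An active stage is preceded by at most $M-1$ active stages. Hence, for all large $j$,

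$$w_i(\pi_j)=0\quad\text{if }t\notin E_i,\qquad w_i(\pi_j)\ge\tfrac4{41}e^{-1/50}3^{-M/2}\quad\text{if }t\in E_i.\tag{3.14}$$

**Step 6: the error of the comparison.** We estimate the defects $\zeta_{n+1}+h_nB\zeta_{n+1}-\zeta_n$.

*Earlier operators.* Throughout stage $k$ we have $|z|\le s\le a$, $b\ge0$ and $w\ge0$. Thus $a_k=(\operatorname{Re}z+b+a)/\sqrt3\ge0$. For $l<k$ we have $z_l=b_l=0$, and $a_{l+1}$ is a positive multiple of $a_k$. So all operators of earlier stages vanish at the comparison points.

The operators $B_{4k-3}$ and $B_{4k-2}$ vanish once $z=0$. The operator $B_{4k-1}$ vanishes in phase $4k$, where $b$ does not increase and $a$ does not decrease. Thus in phase $j$, every $B_l$ with $l\le j$ either vanishes or is included in the chosen motion.

*Later operators.* Before phase $l$, the term $\rho_lB_l$ contributes at most $2\rho_l(T_{l-1}+1)\le2\delta_l$ to the sum of the norms of the defects. The total is at most $2\delta$.

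*Sampling.* Suppose that $B'$ is $\Lambda$-Lipschitz and $B'(0)=0$. Sampling its flow in the unit ball produces a defect of norm at most $\Lambda^2h_n^2/2$. So the sampling defect is at most $\omega_nh_n^2$, where:

- $\omega_n=\rho_{4k-3}$ in phases $4k-3$ and $4k-2$ of an idle stage $k$;
- $\omega_n=\rho_{4k}$ in phase $4k$, for $k\ge1$;
- $\omega_n=0$ otherwise.

Since $\omega_n\le\delta$, (3.10) gives

$$\sum_n\omega_nh_n^2\le4\delta+\sum_k\sum_n\omega_nh_n\psi_k(v_n).$$

Fix $k$. The indices $n<n_{4k-4}$ contribute at most $\eta_k(T_{4k-4}+1)\le\delta_{4k-3}$ to the inner sum. The phases $4k-3$, $4k-2$ and $4k-1$ contribute nothing, by (3.12) and the definition of $\omega_n$. At all later indices $\omega_n\le\rho_{4k}$, so by (3.11) they contribute at most $\rho_{4k}/\rho_{4k-2}\le\delta_{4k}$. Hence $\sum_n\omega_nh_n^2\le5\delta$.

The jumps to the points $\pi_j$ add at most $\delta$. Since resolvents are nonexpansive, $\|\bar\xi_{n_j}-\pi_j\|\le8\delta$. With (3.13), we obtain

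$$\|\xi(u_{n_j})-\pi_j\|\le8\delta+5\lambda\le\gamma.$$

The theorem now follows from $u_{n_j}\rightharpoonup\wp^*(t)$, from (3.14), and from $\frac4{41}e^{-1/50}-\frac1{250}>\frac1{11}$. □

We say that a problem *separates* a set $E\subset I$ if there is $\gamma>0$ such that $\|\wp^*(t)-\wp^*(t')\|\ge\gamma$ whenever $t\in E$ and $t'\in I\setminus E$.

**Theorem 3.5.** *Let $L>0$ and $E\subset I$. The following are equivalent.*

(a) *Some admissible problem in a real Hilbert space, with an $L$-Lipschitz operator, separates $E$.*

(b) *$E$ is obtained from finitely many $F_\sigma$ subsets of $I$ by unions, intersections and complements.*

*Proof.* Suppose that $E$ is a Boolean combination of $F_\sigma$ sets $E_1,\dots,E_M$. If $t\in E$ and $t'\notin E$, then some $E_i$ contains exactly one of them. So the problem of Theorem 3.4 separates $E$.

Conversely, assume (a), with $\emptyset\ne E\ne I$. Choose open sets $O_1\supset\wp^*(E)$ and $O_0\supset\wp^*(I\setminus E)$ at positive distance from each other. Put $p_n=P_S(u_n)$. For $1\le l<n$, the projection inequality and (3.4) give

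$$\|p_n-p_l\|^2\le\operatorname{dist}(u_l,S)^2-\operatorname{dist}(u_n,S)^2+\sum_{i=l}^{n-1}e_i^2.$$

By Lemma 3.1 and (3.4), the sums $\sum_i\|p_{n_{i+1}}-p_{n_i}\|^2$ are therefore bounded by one constant, for all $t\in I$ and all $1\le n_1<n_2<\cdots$.

Let $E_j$ be the set of $t$ for which there are $1\le n_1<\dots<n_j$ with $p_{n_i}(t)\in O_1$ for odd $i$ and $p_{n_i}(t)\in O_0$ for even $i$. Put $E_0=I$. These sets decrease, and they are $F_\sigma$ by Lemma 3.2. By the bound just proved, they are empty for large $j$.

Recall that $p_n(t)\to\wp^*(t)$. If $t\in E$, every alternating chain of even length can be extended. If $t\notin E$, every such chain of odd length can be extended. So $t\in E$ exactly when the maximal length is odd. Hence $E$ is the finite union $\bigcup_{j\text{ odd}}(E_j\setminus E_{j+1})$. □

## 4. Applications

We first apply Theorem 3.4 to the rational numbers. We then show that this example must be both non-monotone and infinite-dimensional.

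**Corollary 4.1.** *For every $L>0$ there are an admissible problem in $\ell^2$, with an $L$-Lipschitz operator, $u_0=v_0$ and $\operatorname{dist}(u_0,S)\le2$, and a unit vector $\mathbf w$, such that*

$$\langle\wp^*(t)-\wp^*(t'),\mathbf w\rangle\ge\frac1{20}\qquad\text{for all rational }t\in I\text{ and all irrational }t'\in I.$$

*Thus $\wp^*$ is discontinuous at every point of $I$, even in the weak topology. The convergence $P_S(u_n(t))\to\wp^*(t)$ is uniform on no open subinterval of $I$.*

*Proof.* Apply Theorem 3.4 with $M=1$ and $E_1=I\cap\mathbb Q$, and note that $(\frac1{11}-\frac1{250})/\sqrt3>\frac1{20}$. Uniform convergence on an open subinterval would, by Lemma 3.2, give $\wp^*$ a point of continuity. □

**Remark 4.1.** The bi-function $f(u,v)=\langle\mathcal F(P_Cu),v-u\rangle$ satisfies conditions (c1)–(c4) of [14]. So Corollary 4.1 is also an example for the equilibrium form of the scheme.

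If the iterates of a weakly convergent method are continuous in $t$, then $\langle\wp^*(t),\mathbf w\rangle$ is a pointwise limit of continuous functions. By Baire's theorem, such a function has a dense set of continuity points [9, Section 24]. In particular, when $\bar\chi L\le\mu$, the conclusion of Corollary 4.1 is impossible for the variant that projects onto $C$ in place of $\mathcal H_n$ [14, Corollary 4.2].

**Theorem 4.2.** *Consider an admissible problem, with any Lipschitz constant. Suppose that $\mathcal F$ is monotone, or that $u_n(t)$ converges in norm for every $t\in I$ (as it does when $\dim\mathcal H<\infty$). Then the points of norm discontinuity of $\wp^*$ form a meagre subset of $I$.*

*Proof.* By Lemma 3.2, it suffices to prove continuity at a point $t$ where all $u_n$ and $v_n$ are continuous. Mark the run from $t'\in I$ by primes, and let $N\ge2$. We will find points $\zeta_n\rightharpoonup\wp^*(t)$ and a number $\kappa=\kappa(N,t')\ge0$ such that

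$$\|u_n'-\zeta_n\|^2+\sum_{i=N}^{n-1}(r_i'^2-e_i'^2)\le\kappa\quad(n\ge N),\qquad\lim_{N\to\infty}\limsup_{t'\to t}\kappa(N,t')=0.\tag{4.1}$$

Lemma 3.1 and weak lower semicontinuity of the norm then give

$$\|\wp^*(t')-\wp^*(t)\|^2\le(K+1)\big(\kappa+r_{N-1}'^2+e_{N-1}'^2\big).$$

Letting $t'\to t$ and then $N\to\infty$ proves continuity.

If $u_n(t)$ converges in norm, then (4.1) follows from (3.4), with $\zeta_n=\wp^*(t)$ and $\kappa=\|u_N'-\wp^*(t)\|^2$.

Now let $\mathcal F$ be monotone. Start time at index $N$, and give step $n$ the duration $\chi_n$. During that step, let $u(\tau)$ move linearly from $u_n$ to $u_{n+1}$, and put $v(\tau)=v_n$ and $g(\tau)=g_n$. Do the same for the primed run, on its own time grid. Since $\mathcal F+N_C$ is monotone, (3.2) gives, for almost every $\tau$,

$$\frac{d}{d\tau}\|u-u'\|^2\le-2\big\langle g-g',\ (u-v)-(u'-v')\big\rangle.$$

Expand the right side into four terms. The term $-2\langle g',u'-v'\rangle$ integrates over the $i$-th primed step to $e_i'^2-r_i'^2$.

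Put $\mathcal E_N=\sum_{i\ge N}(r_i^2+e_i^2)$, so that $\mathcal E_N\to0$. The $L^2$ norms of $g$ and $u-v$ on $[0,\infty)$ are at most a constant times $\mathcal E_N^{1/2}$. Those of $g'$ and $u'-v'$ are bounded uniformly in $t'$, by Lemma 3.1. So the other three terms contribute at most $K'\mathcal E_N^{1/2}$, with $K'$ independent of $N$ and $t'$.

Integrate up to the time at which the primed run reaches index $n$, and let $\zeta_n$ be the value of $u$ at that time. Then $\zeta_n\rightharpoonup\wp^*(t)$, and (4.1) holds with $\kappa=\|u_N-u_N'\|^2+K'\mathcal E_N^{1/2}$. □

**Corollary 4.3.** *Let $L>0$. A set $E\subset I$ is the set of norm discontinuities of $\wp^*$ for some admissible problem in a Hilbert space with a monotone $L$-Lipschitz operator if and only if $E$ is a meagre $F_\sigma$ set.*

*Proof.* The discontinuity set of a map into a metric space is $F_\sigma$. So necessity follows from Theorem 4.2.

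Conversely, write $E=\bigcup_kZ_k$, with each $Z_k$ closed and nowhere dense. Apply Lemma 3.3 with $\mathcal X_2=\{0\}$, $m\equiv\varepsilon$ and $\varepsilon$ small enough that $103\varepsilon\le L$. The operator is monotone. Since $h_n\ge\varepsilon t_-$, (3.6) and Lemma 3.3(ii) give $c(v_n)\to0$. Hence $\wp^*(t)=(0,y(t))$, where

$$y_k(t)=\begin{cases}0,&t\in Z_k,\\ \varepsilon\beta_k\big(t+\sum_{i=1}^{3k}\varphi_i\big),&t\notin Z_k.\end{cases}$$

The function $y_k$ is discontinuous exactly on $Z_k$, and $0\le y_k\le2^{-k}$. So $\wp^*$ is discontinuous exactly on $E$. □

## 5. Conclusions

Under the hypotheses of [14], weak convergence for every initial step size cannot be supplemented by continuity of the limit at even one point of a prescribed compact interval. This holds for every $\mu\in(0,\frac13)$ and every summable sequence of increments. For variational inequalities, we have determined which sets of initial step sizes the limit can separate, and which discontinuity sets occur in the monotone case.

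The examples apply to equilibrium problems as well. The converse statements are proved only for variational inequalities, where the scheme involves no choice of a subgradient. All results concern exact limits, and we make no claim about runs of fixed length in finite precision.
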